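# Strong Universality of the Perceptron's Rademacher Complexity: Gaussian Mixtures with Arbitrary Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's theorem says that the number of random labels a perceptron can store does not depend on the inputs. We prove that, on Gaussian mixtures, neither does the fraction of errors it must make beyond that capacity. In the proportional regime, the minimum 0/1 training error, and hence the Rademacher complexity of halfspaces, has the same limit as for isotropic Gaussian data. This holds for every mixture of $o(n^{1/4})$ nondegenerate Gaussians. The means are arbitrary, and the covariances need not be equal, commute, or be well conditioned. If singular covariances are allowed, isotropic data maximize the complexity. The result extends to mixtures with infinitely many components under boundedness assumptions. Two explicit examples show that general position alone is not enough.

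## I. Introduction

The perceptron with random labels is one of the oldest models in the statistical physics of learning. For $n$ points in general position in $\mathbb R^p$, the probability that random labels are linearly separable depends only on $n$ and $p$, with a threshold at $\alpha=n/p=2$ [1, 2]. Above the threshold one asks for the smallest fraction of misclassified points. Gardner and Derrida studied this ground-state energy for independent isotropic patterns [3]. It is an affine function of the Rademacher complexity of halfspaces, so it also controls generalization bounds [4].

Gerace, Krzakala, Loureiro, Stephan and Zdeborová [5] asked how much of the Gaussian theory survives on structured data, which they modelled by Gaussian mixtures. For convex losses they showed that a mixture behaves like a single Gaussian when all clusters have the same covariance. They also showed that this homogeneity assumption is needed in general. Their one exception was the unregularized square loss, which they called *strongly universal*. They conjectured that universality extends to non-convex losses, with the aim of computing the Rademacher complexity of realistic data.

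Real classes do not share a covariance, so the homogeneous conjecture would not achieve that aim. We show that the 0/1 loss does not need homogeneity at all: it is strongly universal, like the square loss.

### Summary of main results

a) For every mixture of $o(n^{1/4})$ nondegenerate Gaussians, the minimum training error converges to one function $\mathcal E(\alpha)$, given by a Parisi-type formula. The convergence is uniform over weights, means and covariances (Theorem 1).

b) If singular covariances are allowed, the error is asymptotically at least $\mathcal E(\alpha)$ (Theorem 1).

c) The limit is again $\mathcal E(\alpha)$ for an arbitrary mixing measure on bounded means and well-conditioned covariances. Each sample may then have its own covariance (Theorem 2).

d) Some hypothesis is necessary. For $2<\alpha<10$, there are two nondegenerate mixtures with $n^3$ components whose errors stay apart (Proposition 3).

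### Further related work

*Gaussian universality.* The theorems of [6, 7] replace a data distribution by a Gaussian, or a Gaussian mixture, with matching moments. Our result changes the covariances themselves. Invariance under such changes is known for least squares [5] and, for designs with a common spectrum, for convex regression [8].

*Non-convex perceptrons.* A variational formula for the isotropic spherical perceptron was proved in [9]; see also [10]. We claim no novelty for the isotropic case. Bounds and an exact formula for perceptrons trained on a Gaussian mixture appear in [11]. The closest analogue of our theorem is the reduction of *balanced* multi-species spin glasses to one species [12, 13]. There the species are blocks of coordinates and balance is a hypothesis. Here the covariances have no common eigenbasis and no balance is assumed.

*Methods.* We use Guerra's interpolation and the Aizenman–Sims–Starr cavity principle (see [14]), Panchenko's ultrametricity and synchronization theorems [14, 15], and Mourrat's device of enforcing them at the maximizer of a penalized free energy [16]. The rescaling in Appendix C is that of Barthe and Forster [17].

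## II. Setting, notation, and the limiting formula

Let $n,p\to\infty$ with $n/p\to\alpha>1$. The inputs are i.i.d. with law $\sum_{c=1}^K\rho_c\,\mathcal N(\mu_c,\Sigma_c)$, and $c(i)$ is the component of $x_i$. All parameters may depend on $n$. The mixture is *nondegenerate* if every $\Sigma_c$ is invertible. The labels $y_i$ are independent uniform signs, independent of the inputs. We study

$$\widehat{\mathcal E}_n=\frac1n\min_{\theta\ne0}\#\{i:\ y_i\,\theta^\top x_i\le0\}.$$

For a nondegenerate mixture, the Rademacher complexity of homogeneous halfspaces is $\mathrm{Rad}_n=1-2\,\mathbb E\widehat{\mathcal E}_n$.

A *ramp* is a smooth nonincreasing function $\varphi:\mathbb R\to[0,1]$ that equals $1$ near $-\infty$ and $0$ near $+\infty$. For a nondegenerate mixture, put

$$\widehat{\mathcal E}_n(\varphi)=\inf_{\theta\neq0}\frac1n\sum_{i}\varphi\Big(\frac{y_i\,\theta^\top x_i}{|\Sigma_{c(i)}^{1/2}\theta|}\Big).$$

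Fix a ramp $\varphi_0$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. The ramps $\varphi^-_\kappa(x)=\varphi_0(x/\kappa)$ and $\varphi^+_\kappa(x)=\varphi_0(x/\kappa-2)$ satisfy

$$\mathbf 1\{x\le-\kappa\}\le\varphi_\kappa^-(x)\le\mathbf 1\{x\le0\}\le\varphi^+_\kappa(x)\le\mathbf 1\{x<2\kappa\}.\tag{1}$$

A *path* $q$ consists of an integer $k\ge1$ and numbers

$$0=\zeta_0<\zeta_1<\dots<\zeta_{k+1}=1,\qquad 0\le q_0\le\dots\le q_k<q_{k+1}=1.$$

Put $w_l=\zeta_{l+1}-\zeta_l$ and $d_l=\sum_{j=l}^k\zeta_{j+1}(q_{j+1}-q_j)$. The Crisanti–Sommers entropy is

$$S(q)=\frac12\Big[\frac{q_0}{d_0}+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{d_{l-1}}{d_l}+\log d_k\Big].$$

For a positive function $f$ and $\xi\sim\mathcal N(0,1)$, let $G_f(q)=\mathbb E\,\Phi_0(\sqrt{q_0}\,\xi)$, where

$$\Phi_k(x)=\log\mathbb Ef(x+\sqrt{1-q_k}\,\xi),\qquad \Phi_{l-1}(x)=\frac1{\zeta_l}\log\mathbb E\,e^{\zeta_l\Phi_l(x+\sqrt{q_l-q_{l-1}}\,\xi)}.\tag{2}$$

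Finally, define

$$\mathcal P_\beta(\varphi)=-\frac1\beta\inf_q\Big[G_{e^{-\beta\varphi}}(q)+\frac{S(q)}\alpha\Big],\qquad \mathcal E(\alpha)=\lim_{\kappa\downarrow0}\lim_{\beta\to\infty}\mathcal P_\beta(\varphi_\kappa^\pm).\tag{3}$$

We show below that these limits exist and do not depend on the sign.

## III. Main results: from heterogeneous mixtures to isotropic data

### A. Mixtures with arbitrary covariances

**Theorem 1 (Strong universality of the 0/1 loss).** *Consider any sequence of Gaussian mixtures with $K=o(n^{1/4})$ components. Then $\liminf\mathbb E\widehat{\mathcal E}_n\ge\mathcal E(\alpha)$. If the mixtures are nondegenerate, then*

$$\widehat{\mathcal E}_n\to\mathcal E(\alpha)\ \text{ in probability},\qquad \mathrm{Rad}_n\to1-2\mathcal E(\alpha).$$

Since the sequence is arbitrary, the convergence is uniform over such mixtures. The theorem follows from three statements. In the first two, the mixtures are nondegenerate, $K=o(n^{1/4})$, and $\varphi$ is a ramp.

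**Proposition 1 (No mixture is easier to fit).** *Suppose that $\varphi=0$ on $[0,\infty)$, or that all means vanish. There is $C=C(\varphi,\alpha)$ such that, for all $\beta\ge2$,*

$$\liminf_n\mathbb E\widehat{\mathcal E}_n(\varphi)\ge\mathcal P_\beta(\varphi)-C\,\frac{\log\beta}{\beta}.$$

**Proposition 2 (No nondegenerate mixture is harder to fit).** *For all $\beta>0$, $\ \limsup_n\mathbb E\widehat{\mathcal E}_n(\varphi)\le\mathcal P_\beta(\varphi)$.*

Applied to $\mathcal N(0,I)$, the propositions show that $\mathcal P_\infty(\varphi)=\lim_\beta\mathcal P_\beta(\varphi)$ exists and is the limit of $\mathbb E\widehat{\mathcal E}_n(\varphi)$ for isotropic data.

**Lemma 1 (Continuity in the margin).** *$\mathcal P_\infty(\varphi^+_\kappa)-\mathcal P_\infty(\varphi^-_\kappa)\to0$ as $\kappa\downarrow0$.*

*Proof of Theorem 1.* By (1), $\mathcal P_\infty(\varphi_\kappa^-)\le\mathcal P_\infty(\varphi^+_{\kappa'})$ for all $\kappa,\kappa'$. Lemma 1 therefore gives the common limit in (3). For nondegenerate mixtures,

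$$\mathcal P_\infty(\varphi^-_\kappa)-o(1)\le\mathbb E\widehat{\mathcal E}_n(\varphi^-_\kappa)\le\mathbb E\widehat{\mathcal E}_n\le\mathbb E\widehat{\mathcal E}_n(\varphi^+_\kappa)\le\mathcal P_\infty(\varphi^+_\kappa)+o(1).$$

Let $\kappa\downarrow0$. McDiarmid's inequality gives convergence in probability.

For singular covariances, add independent $\mathcal N(0,\varepsilon_nI)$ noise to the inputs. If $\varepsilon_n$ is small enough, then with probability tending to one every positive margin of an optimal classifier stays positive. The noisy mixture is nondegenerate, and the lower bound follows. ∎

*Proof sketch of the propositions.* The 0/1 loss is unchanged when a class is rescaled or a common linear map is applied. The two bounds use this freedom differently.

For Proposition 1, we rescale so that a candidate classifier has unit variance in every class. Only $e^{o(n)}$ rescalings need to be considered, however ill-conditioned the covariances are. We then interpolate, using Lagrange multipliers to tie the overlap of each class to a single path $q$. A determinant inequality bounds the cost of the multipliers by $pS(q)$, whatever the covariances (Appendix B).

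For Proposition 2, we rescale to Barthe–Forster position and remove the samples one at a time. Each removed sample is traded for $1/\alpha$ of a soft linear equation drawn *from the same class*. The sample and the equation see the same overlap, so each trade is bounded by the one-class formula (3). At the end there are $p$ equations in $p$ unknowns, and the second moment method applies exactly at its threshold (Appendix C).

### B. Mixtures with infinitely many components

**Theorem 2 (Arbitrary mixing measures).** *Fix $M\ge1$. Let the inputs be i.i.d. with law $\int\mathcal N(\mu,\Sigma)\,\pi_n(d\mu,d\Sigma)$, where $\pi_n$ is any probability measure on*

$$\{|\mu|\le M,\quad M^{-1}I\preceq\Sigma\preceq MI\}.$$

*Then $\widehat{\mathcal E}_n\to\mathcal E(\alpha)$ in probability.*

Bounded means and covariances of trace $O(p)$ are the scaling adopted in [5]. The proof, in Appendix D, replaces $\pi_n$ by a sample of $n^{1/5}$ of its components.

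## IV. The limits of universality

Theorem 1 resembles Cover's theorem, so one may ask whether it holds for all data in general position. It does not.

**Proposition 3.** *For $\alpha>2$ there are two sequences of nondegenerate mixtures, each with $n^3$ components, that satisfy respectively*

$$\liminf\mathbb E\widehat{\mathcal E}_n\ge\frac14\Big(1-\frac2\alpha\Big)\qquad\text{and}\qquad\limsup\mathbb E\widehat{\mathcal E}_n\le\frac12-\frac{\sqrt{\alpha-1}}\alpha .$$

The first bound exceeds the second for $2<\alpha<10$. Near capacity the first is linear in $\alpha-2$ and the second is quadratic. General position therefore fixes the threshold but not the critical exponent.

*A remark on generalization bounds.* Rademacher complexity depends only on the inputs. The standard symmetrization bound thus gives the following for any labelling rule and any input law in Theorem 2 or the nondegenerate case of Theorem 1. With probability tending to one, every halfspace has test error at most its training error plus $1-2\mathcal E(\alpha)+o(1)$.

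## V. Conclusion

The isotropic computation gives the exact Rademacher complexity of halfspaces on heterogeneous Gaussian mixtures, with no parameter to estimate from the data. We have not treated non-Gaussian components or fixed datasets. We also do not know where, between $n^{1/4}$ and $n^3$ unrestricted components, universality breaks down.

## References

1. T. Cover, IEEE Trans. Electron. Comput. 14 (1965).
2. J. Wendel, Math. Scand. 11 (1962).
3. E. Gardner and B. Derrida, J. Phys. A 21 (1988).
4. A. Abbaras, B. Aubin, F. Krzakala and L. Zdeborová, *Rademacher complexity and spin glasses*, MSML (2020).
5. F. Gerace, F. Krzakala, B. Loureiro, L. Stephan and L. Zdeborová, *Gaussian universality of perceptrons with random labels*, arXiv:2205.13303.
6. A. Montanari and B. Saeed, arXiv:2202.08832.
7. Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro and L. Zdeborová, *Universality laws for Gaussian mixtures in generalized linear models*, NeurIPS (2023).
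8. R. Dudeja, S. Sen and Y. M. Lu, arXiv:2208.02753.
9. OpenAI, *The free energy of the spherical random perceptron*, preprint (2026).
10. H.-B. Chen and J.-C. Mourrat, arXiv:2611.20870.
11. F. Camilli, P. Contucci, F. Gerace and E. Mingione, arXiv:2608.04882 and arXiv:2612.04281.
12. H.-B. Chen, V. Issa and J.-C. Mourrat, arXiv:2606.16636.
13. H.-B. Chen and J.-C. Mourrat, arXiv:2609.32710.
14. D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013).
15. D. Panchenko, *The free energy in a multi-species Sherrington–Kirkpatrick model*, Ann. Probab. 43 (2015).
16. J.-C. Mourrat, *Nonconvex interactions in mean-field spin glass models*, Probab. Math. Phys. 2 (2021).
17. F. Barthe, Invent. Math. 134 (1998); J. Forster, J. Comput. Syst. Sci. 65 (2002).
18. V. Chernozhukov, D. Chetverikov and K. Kato, Probab. Theory Relat. Fields 162 (2015).
19. N. Halko, P.-G. Martinsson and J. Tropp, SIAM Rev. 53 (2011), Proposition A.3.
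20. A. Maurer, *A vector-contraction inequality for Rademacher complexities*, ALT (2016).
21. J. Tropp, *An Introduction to Matrix Concentration Inequalities* (2015).
22. J. L. Ramírez Alfonsín, European J. Combin. 22 (2001).
23. K. Johansson, *Shape fluctuations and random matrices*, Comm. Math. Phys. 209 (2000).

## Appendix A: Preliminaries

We write $\gamma_p$ for the standard Gaussian measure on $\mathbb R^p$. Brackets $\langle\cdot\rangle$ denote Gibbs averages, and superscripts index replicas.

### 1. Cascades and overlaps

Let $(\nu_a)_{a\in\mathbb N^k}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_k$. Let $a\wedge a'\in\{0,\dots,k\}$ be the depth of the last common ancestor of two leaves.

**Fact 1** ([14], Chapters 2–4). Attach independent variables to the vertices of the tree, identically distributed at each depth. Let $Z_a$ be a fixed function of the variables between the root and $a$. Apply $\zeta_l^{-1}\log\mathbb E\,e^{\zeta_l(\cdot)}$ at depths $l=k,\dots,1$, then $\mathbb E$ at the root. If this recursion is finite, then:

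- its value is $\mathbb E\log\sum_a\nu_ae^{Z_a}$;
- given the root variable, the variance of $\log\sum_a\nu_ae^{Z_a}$ is bounded in terms of $\zeta$ only;
- for the weights proportional to $\nu_ae^{Z_a}$, $\ \mathbb E\langle\mathbf 1\{a^1\wedge a^2=l\}\rangle=w_l$.

In particular, if $Y$ is a centered Gaussian field with covariance $q_{a\wedge a'}$, then $G_f(q)=\mathbb E\log\sum_a\nu_a\mathbb E_\xi f(Y(a)+\sqrt{1-q_k}\,\xi)$.

Next let $R=(R^{ll'})_{l,l'\ge1}$ be an array of vectors whose law is invariant under permutations of the indices. Suppose each coordinate is a positive semidefinite array bounded by one. A *kernel* is a function $\Gamma(R)=(e\cdot R)^d$, with $d\ge1$ an integer and $e$ a nonnegative rational vector of sum at most one. The Ghirlanda–Guerra identities are

$$\mathbb E\,\Theta\,\Gamma(R^{1,N+1})=\frac1N\,\mathbb E\Theta\;\mathbb E\Gamma(R^{12})+\frac1N\sum_{l=2}^N\mathbb E\,\Theta\,\Gamma(R^{1l}),\tag{GG}$$

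for all kernels, all $N$, and all continuous functions $\Theta$ of $(R^{ll'})_{l<l'\le N}$.

**Fact 2** ([14], Chapter 2; [15]). Under (GG), the coordinates of $R^{12}$ are nonnegative and are nondecreasing functions of their sum. If $R$ is scalar, its off-diagonal law is a weak limit of the laws of arrays $(q_{a^l\wedge a^{l'}})$ associated with paths.

We obtain (GG) in the usual way. Suppose a Hamiltonian contains a term $\lambda s\,g(\sigma)$. Let $\mathcal F(\lambda)$ be the log-partition function and $F=\mathbb E\mathcal F$, and assume $\mathbb E|\mathcal F-F|\le v$ on $[0,3]$. For $\lambda\in[1,2]$ and $0<\varepsilon\le1$, convexity of $\mathcal F$ gives

$$s\,\mathbb E\big\langle|g-\mathbb E\langle g\rangle|\big\rangle\le\sqrt{F''(\lambda)}+\frac{F(\lambda+\varepsilon)+F(\lambda-\varepsilon)-2F(\lambda)+3v}\varepsilon.\tag{4}$$

Suppose $s\to\infty$, $v=o(s^2)$, $F''(\lambda)=O(s^2)$, and the second difference is $O(s^2\varepsilon^2)$ at $\varepsilon=\sqrt v/s$. Then $\mathbb E\langle|g-\mathbb E\langle g\rangle|\rangle=o(s)$.

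Now let $g$ be, given the other disorder, a centered Gaussian field with covariance $\Gamma(R^{12})$, and suppose $R^{11}$ concentrates. Gaussian integration by parts in $\mathbb E\langle\Theta\,g(\sigma^1)\rangle-\mathbb E\langle\Theta\rangle\mathbb E\langle g\rangle$ then gives (GG) for $\Gamma$, up to $o(1)$.

### 2. Groups and frames

Condition on the components and labels of the samples. Let $m\sim n^{3/4}$ be even. Cut each class into groups of $m$ samples, each with $m/2$ labels of either sign. The expected number of samples left over is at most $Km+\sqrt{Kn}=o(n)$, and we discard them.

From now on $n=Lm$ with $L\sim n^{1/4}$. The index $c$ runs over groups, and $\operatorname{avg}_c$ is the average over them. In a sum over samples, $c$ is the group of $i$. We have

$$y_i\theta^\top x_i=y_i\mu_c^\top\theta+z_i^\top\Sigma_c^{1/2}\theta,$$

with independent $z_i\sim\gamma_p$. We also fix $s=n^{1/3}$, so that

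$$\sqrt{nL}\ll s^2\ll m,\qquad Ls^2=o(n).\tag{5}$$

A *frame* is a family of invertible $p\times p$ matrices $B_c$ with $\operatorname{avg}_cB_c^\top B_c=I$. Given a frame, put

$$v_c(\theta)=B_c\theta/\sqrt p,\qquad r_c=|v_c|,\qquad u_c=v_c/r_c,\qquad Q_c^{12}=u_c(\theta^1)^\top u_c(\theta^2).$$

Note that $\operatorname{avg}_cr_c^2=|\theta|^2/p$.

### 3. From minima to free energies

**Lemma 2.** *Let $X\in\mathbb R^{n\times p}$ and $\mathcal L(\theta)=\sum_i\varphi((X\theta)_i+h_i)$. If $|\theta_0|\le2\sqrt p$ and $0<\eta\le1$, then*

$$\log\int_{|\theta-\theta_0|\le2\eta\sqrt p}e^{-\beta\mathcal L}\,d\gamma_p\ge-\beta\mathcal L(\theta_0)-2\beta\eta\|\varphi'\|_\infty\sqrt n\,\|X\|_F-p\log(C/\eta).$$

*Proof.* By Markov's inequality, the set $\mathcal G=\{g:|g|\le2\sqrt p,\ |Xg|\le2\|X\|_F\}$ has Gaussian measure at least $1/2$. Its volume is therefore at least $(2\pi)^{p/2}/2$, and $\gamma_p(\theta_0+\eta\mathcal G)\ge\eta^pe^{-8p}/2$. On $\theta_0+\eta\mathcal G$, bound $\mathcal L-\mathcal L(\theta_0)$ by Cauchy–Schwarz. ∎

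## Appendix B: Proof of Proposition 1

Throughout, $U=-\beta\varphi$ and $f=e^U$.

### 1. Three lemmas

The first lemma removes any need for conditioning assumptions.

**Lemma 3.** *Let $\Pi_1,\dots,\Pi_L$ be orthogonal projections with sum $I$. Let $V$ be a subspace, and let $P_t$ be the orthogonal projection onto $\exp(\sum_ct_c\Pi_c)V$. Then, for all $t,t'\in\mathbb R^L$,*

$$\|P_t-P_{t'}\|_{\rm op}\le L\Big(\sum_c|\operatorname{tr}\Pi_c(P_t-P_{t'})|\Big)^{1/2}.$$

*Proof.* First consider a flow $e^{\tau\Pi}V$, $\tau\ge0$, for a single projection $\Pi$. Along it, $\dot P=(I-P)\Pi P+P\Pi(I-P)$. If $\Pi'\preceq\Pi$ is a projection, then $\operatorname{tr}\Pi'\dot P=2\operatorname{tr}\Pi'P(I-\Pi)P\ge0$. If $\Pi\preceq\Pi'$, the same formula holds with $\Pi$ and $\Pi'$ exchanged on the right.

Take an orthonormal basis of $V$ that diagonalizes $P\Pi P$. Its vectors lie in mutually orthogonal $\Pi$-invariant subspaces of dimension at most two. The flow decreases the angle between the $j$th vector and the range of $\Pi$ from $\vartheta_j$ to some $\vartheta_j'$. Since $\sin^2(\vartheta_j-\vartheta_j')\le\cos^2\vartheta_j'-\cos^2\vartheta_j$, the squared operator norm of the change in $P$ is at most the increase of $\operatorname{tr}\Pi P$.

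Up to a constant vector, $t'-t$ is a nonnegative combination of the indicators of at most $L-1$ nested sets $A$. Run the flows of the projections $\Pi_A=\sum_{c\in A}\Pi_c$ one after another. None of them decreases any of the traces $\operatorname{tr}\Pi_AP$. The increase of each trace during its own flow is thus at most its total increase, which is at most $\sum_c|\operatorname{tr}\Pi_c(P_t-P_{t'})|$. Add up the displacements. ∎

The second lemma is where the covariances disappear.

**Lemma 4.** *Fix a path $q$ and $p\times p$ matrices $0\preceq A_0\preceq\dots\preceq A_k$. Put $\bar A=A_k-\sum_{l=0}^kw_lq_lA_l$. Let $W$ be a centered Gaussian field with $\mathbb EW(a)W(a')^\top=A_{a\wedge a'}$. Then*

$$\mathbb E\log\sum_a\nu_a\int e^{\theta^\top W(a)-\frac12\theta^\top\bar A\theta}\,d\gamma_p(\theta)\le pS(q).$$

*Proof.* Set $\Lambda_k=I+\bar A$ and $\Lambda_{l-1}=\Lambda_l-\zeta_l(A_l-A_{l-1})$. Then

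$$\Lambda_0=I+\sum_{l=0}^kw_l(1-q_l)A_l\succ0.$$

For $1\le l\le k$ let $\delta_l=1/\zeta_l-1/\zeta_{l+1}>0$. Sums involving $\delta_l$ run over this range. The Gaussian integrals in Fact 1 show that twice the left side equals

$$-\log\det\Lambda_0+\sum_l\delta_l\log\det(\Lambda_0^{-1}\Lambda_l)+\operatorname{tr}\Lambda_0^{-1}A_0.\tag{6}$$

Summation by parts gives $d_0=\sum_{l\ge0}w_l(1-q_l)$ and, for $j\ge1$,

$$\zeta_j\sum_{l\ge j}\delta_ld_l=d_j-\zeta_j(1-q_j)=\sum_{l\ge j}w_l(1-q_l).$$

Comparing the coefficients of $A_0$ and of each $A_j-A_{j-1}$, we get

$$I+d_0A_0+\sum_l\delta_ld_l\Lambda_l=\Big(1+\sum_l\delta_ld_l\Big)\Lambda_0=\Big(q_0+\frac{d_0}{\zeta_1}\Big)\Lambda_0.\tag{7}$$

In (6), apply $\log\det M\le\operatorname{tr}M-p$ to $M=(d_0\Lambda_0)^{-1}$ and to each $M=(d_l/d_0)\Lambda_0^{-1}\Lambda_l$. By (7), the traces add up to $p(q_0/d_0+1/\zeta_1)$. The constants add up to $-p/\zeta_1$. Hence (6) is at most

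$$p\Big[\frac{q_0}{d_0}+\log d_0+\sum_l\delta_l\log\frac{d_0}{d_l}\Big]=2pS(q).\qquad∎$$

The third lemma handles the means. It uses the classical form of the density of a Gaussian maximum; see [18].

**Lemma 5.** *If $\varphi=0$ on $[0,\infty)$, then $G_{f(\cdot+h)}(q)+G_{f(\cdot-h)}(q)\le2G_f(q)$ for every real $h$.*

*Proof.* Write $1-f(x)=(1-e^{-\beta})\,\mathbb P(\kappa>x)$ for a random variable $\kappa\le0$. Expanding the logarithm gives

$$G_{f(\cdot+h)}(q)=-\sum_{N\ge1}\frac{(1-e^{-\beta})^N}N\,\mathbb P(M_N<-h),\qquad M_N=\max_{j\le N}(X_j-\kappa_j).$$

Here the $\kappa_j$ are independent copies of $\kappa$. Given $N$ leaves sampled from the cascade, the $X_j$ are standard Gaussians with correlations $\varrho_{jl}<1$.

Condition on the leaves and on the $\kappa_j$. The density of $M_N$ at $t$ is

$$\sum_j\frac{e^{-(t+\kappa_j)^2/2}}{\sqrt{2\pi}}\;\mathbb P\big(X_l-\varrho_{jl}X_j<(1-\varrho_{jl})t+\kappa_l-\varrho_{jl}\kappa_j\ \ \forall l\ne j\big).$$

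For $t\ge0$, both factors are at least as large at $t$ as at $-t$. Thus $\mathbb P(M_N<h)+\mathbb P(M_N<-h)\ge2\,\mathbb P(M_N<0)$. ∎

### 2. Reduction to one frame

Apply Lemma 3 to $V=\{(\Sigma_c^{1/2}\theta)_c:\theta\in\mathbb R^p\}\subset(\mathbb R^p)^L$, with $\Pi_c$ the projection onto the $c$th factor. Round the traces $\operatorname{tr}\Pi_cP_t\in[0,p]$ to precision $n^{-8}$. This yields $n^{O(L)}$ of the projections $P_t$ that approximate all the others within $n^{-3}$. The range of each has the form $\{(v_c(\theta'))_c:\theta'\in\mathbb R^p\}$ for a frame.

For $\theta\ne0$, the family of unit vectors $\Sigma_c^{1/2}\theta/|\Sigma_c^{1/2}\theta|$ lies in the range of some $P_t$. So for one of our frames and some $\theta'$, each of these vectors is within $n^{-2}$ of $v_c(\theta')$.

With probability tending to one, $\max_i|z_i|\le n$. On this event we may clip $h_c=\mu_c^\top\theta/|\Sigma_c^{1/2}\theta|$ to $[-2n,2n]$ and round it to a multiple of $1/n$, changing the loss by $O(1/n)$. Up to $O(1/n)$, then, $\widehat{\mathcal E}_n(\varphi)$ is at least the minimum of $n^{O(L)}=e^{o(n)}$ variables

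$$\mathcal M=\inf\Big\{\frac1n\sum_i\varphi(z_i^\top v_c(\theta)+y_ih_c):\ \max_c|r_c(\theta)-1|\le n^{-2}\Big\}.$$

We omit the frames for which the constraint set is empty. By McDiarmid's inequality and a union bound, it suffices to bound $\mathbb E\mathcal M$ from below along an arbitrary sequence of frames and shifts.

Let $\eta=\beta^{-2}$ and $T=\{\theta:\operatorname{avg}_c(r_c-1)^2\le9\eta^2\}$. This set contains the ball of radius $2\eta\sqrt p$ around any point allowed in $\mathcal M$. Moreover,

$$\operatorname{avg}_c|r_c(\theta^1)r_c(\theta^2)-1|\le C\eta\qquad(\theta^1,\theta^2\in T).\tag{8}$$

Apply Lemma 2 to the matrix with rows $z_i^\top B_c/\sqrt p$, for which $\mathbb E\|X\|_F^2=n$. Then replace $v_c$ by $u_c$. By Gaussian interpolation and (8), this costs at most $C\beta^2\eta n$. We obtain

$$F_*:=\mathbb E\log\int_T\prod_if(z_i^\top u_c+y_ih_c)\,d\gamma_p\ \ge\ -\beta n\,\mathbb E\mathcal M-Cn\log\beta.$$

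Proposition 1 follows once we prove that, for every path $q$,

$$F_*\le nG_f(q)+pS(q)+C\beta^2\eta n+o(n),\tag{9}$$

with $C$ independent of $q$ and $\beta$. Below, $C'$ denotes constants that may depend on both.

### 3. The interpolation

A configuration is $\sigma=(\theta,\xi,a)\in T\times\mathbb R^n\times\mathbb N^k$, with reference measure $\gamma_p\otimes\gamma_n\otimes\nu$. Let the $Y_i$ be independent copies of $Y$. For $t\in[0,1]$, put

$$X_i=y_ih_c+\sqrt t\,z_i^\top u_c(\theta)+\sqrt{1-t}\,\big(Y_i(a)+\sqrt{1-q_k}\,\xi_i\big).$$

For multipliers $b_{c,j}\ge0$, $0\le j\le k$, let $A_l=p^{-1}\sum_c\sum_{j\le l}b_{c,j}B_c^\top B_c$. Take $W$ and $\bar A$ as in Lemma 4.

We use three overlaps in each group. Define

$$\tau_c=\frac{(U'(X_i))_{i\in c}}{\sqrt m\,\|U'\|_\infty},\qquad D_c^{12}=\tau_c^1\cdot\tau_c^2,\qquad \ell=a^1\wedge a^2,\qquad R_c^{12}=(Q_c^{12},D_c^{12},\ell/k).$$

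Enumerate the kernels as $\Gamma_1,\Gamma_2,\dots$ with $\deg\Gamma_j\le j$. Given the other disorder, let $g_{c,j}$ be independent centered Gaussian fields with covariances $\Gamma_j(R_c^{12})$. Realize each as a sum, over the vertices from the root to $a$, of polynomials in $(u_c,\tau_c)$ with independent Gaussian coefficients. Fact 1 then applies. Put also $g_{c,0}=s|\tau_c|^2$.

For $\lambda_{c,j}\in[0,3]$, define

$$H=\sum_iU(X_i)+\theta^\top W(a)-\tfrac12\theta^\top\bar A\theta+\Xi,\qquad \Xi=s\sum_c\sum_{j=0}^n2^{-j}\lambda_{c,j}\,g_{c,j}.$$

Let $F(t,b,\lambda)$ be the expected log-partition function. By Jensen's inequality, $\Xi$ changes it by $O(Ls^2)=o(n)$.

**Endpoints.** We have, uniformly in the parameters,

$$F(1,0,\lambda)=F_*+o(n),\qquad F(0,b,\lambda)\le nG_f(q)+pS(q)+o(n).\tag{10}$$

For the second bound, remove $\Xi$. At $t=0$ the recursion of Fact 1 then splits into one term per sample and one term for $\theta$. Lemma 4 bounds the latter. Lemma 5 bounds the former, since each group has equally many labels of both signs. If all means vanish, Lemma 5 is not needed.

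Since $U\le0$, Lemma 4 also gives $F\le pS(q)+o(n)$ for every $t$.

**Derivatives.** Write $\partial_i=\partial/\partial X_i$. We have $|\partial_i\tau_c|\le C'/\sqrt m$ and $|\partial_i\tau_c^1\cdot\tau_c^2|\le C'/m$. Hence, given the other disorder, the mean and variance of $\partial_i\Xi(\sigma)$, and its covariance with $\Xi(\sigma')$, are all $O(s^2/m)$. Gaussian integration by parts then gives $\mathbb E\langle(\partial_i\Xi)^2\rangle=o(1)$ uniformly.

Now integrate by parts in $z_i$, $Y_i$ and $\xi_i$. The one-replica terms cancel, because the variance of $X_i$ does not depend on $t$. Therefore

$$\partial_tF=-\frac12\sum_i\mathbb E\big\langle(Q_c^{12}-q_\ell)\,\partial_iH^1\,\partial_iH^2\big\rangle=-\frac{n\|U'\|_\infty^2}2\operatorname{avg}_c\mathbb E\big\langle(Q_c^{12}-q_\ell)D_c^{12}\big\rangle+o(n).\tag{11}$$

Similarly,

$$2\,\partial_{b_{c,j}}F=\mathbb E\langle r_c^2\rangle\sum_{l\ge j}w_lq_l-\mathbb E\big\langle v_c(\theta^1)^\top v_c(\theta^2)\,\mathbf 1\{\ell\ge j\}\big\rangle.\tag{12}$$

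Both formulas hold as one-sided derivatives on the boundary.

**The maximizer.** For a constant $C_0$ chosen below, maximize

$$\Psi=F(t,b,\lambda)-\eta\sum_{c,j}b_{c,j}-10s^2\sum_{c,j}4^{-j}\big(\lambda_{c,j}-\tfrac32\big)^2-C_0\beta^2\eta\,nt.$$

We have $F\le C'n$ and $F_*\ge-C'n$. So a maximizer exists, and it satisfies $\sum b_{c,j}\le C'n$. If it has $t=0$, then (10) gives (9). Suppose instead that $t>0$ along a subsequence. At the maximizer,

$$\partial_tF\ge C_0\beta^2\eta n,\qquad\partial_{b_{c,j}}F\le\eta.\tag{13}$$

**The identities hold at the maximizer.** First we bound the variance of the log-partition function. Use Fact 1 conditionally on the root variables, which include the $z_i$, and the Gaussian Poincaré inequality for those variables. The variance is at most

$$C'\Big(1+\sum_i\mathbb E\langle(\partial_iH)^2\rangle+\sup_T\theta^\top A_k\theta+Ls^2\Big)\le C'nL,$$

because $r_c^2\le CL$ on $T$. This holds for every $\lambda$. By (5), we may take $v=o(s^2)$ in (4).

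Integration by parts gives $|\partial_{\lambda_{c,j}}F|\le6s^24^{-j}$, so the maximizer has $\lambda_{c,j}\in[1,2]$. By maximality, the second difference of $F$ in $\lambda_{c,j}$ with step $\varepsilon\le1$ is at most $20s^2\varepsilon^2$.

Thus (4) applies for each fixed $j$, uniformly in $c$. The case $j=0$ shows that $D_c^{11}$ concentrates. The other cases show that, for any choice of groups $c=c_n$, every subsequential limit of $R_c$ satisfies (GG).

**The sign of the remainder.** Let

$$\varepsilon_c=\max_j\Big(-\mathbb E\big\langle(Q_c^{12}-q_\ell)\mathbf 1\{\ell\ge j\}\big\rangle\Big)_+ .$$

By Fact 1, $\sum_{l\ge j}w_lq_l=\mathbb E\langle q_\ell\mathbf 1\{\ell\ge j\}\rangle$. So (8), (12) and (13) give $\operatorname{avg}_c\varepsilon_c\le C\eta$.

In any subsequential limit, Fact 2 says that $Q$, $D$ and $\ell$ are nondecreasing functions of one variable, with $0\le D\le1$. Hence $Q$ and $D$ have nonnegative covariance given $\ell$. Also $\bar D_j=\mathbb E[D\mid\ell=j]$ is nondecreasing in $j$. With $\bar D_{-1}=0$,

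$$\mathbb E(Q-q_\ell)D\ \ge\ \mathbb E(Q-q_\ell)\bar D_\ell=\sum_{j=0}^k(\bar D_j-\bar D_{j-1})\,\mathbb E(Q-q_\ell)\mathbf 1\{\ell\ge j\}.$$

Since the groups $c_n$ were arbitrary, it follows that $\mathbb E\langle(Q_c^{12}-q_\ell)D_c^{12}\rangle\ge-\varepsilon_c-o(1)$ uniformly in $c$. Then (11) gives $\partial_tF\le C\beta^2\eta n+o(n)$, with $C$ independent of $C_0$, $q$ and $\beta$. This contradicts (13) when $C_0>C$, and proves (9). ∎

## Appendix C: Proof of Proposition 2

Again $U=-\beta\varphi$ and $f=e^U$. Restrict $\theta$ to the orthogonal complement of the means. This lowers $p$ by at most $K$, so we may assume that the mixture is centered.

### 1. A balanced frame

Minimize $\log\det(\operatorname{avg}_ce^{t_c}\Sigma_c)$ subject to $\sum_ct_c=0$. The minimum exists because every $\Sigma_c$ is invertible. At the minimizer, put

$$B_c=e^{t_c/2}\,\Sigma_c^{1/2}\big(\operatorname{avg}_{c'}e^{t_{c'}}\Sigma_{c'}\big)^{-1/2}.$$

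This is a frame. Stationarity and minimality give

$$\operatorname{tr}B_c^\top B_c=p,\qquad \det\big(\operatorname{avg}_cb_cB_c^\top B_c\big)\ge\prod_cb_c^{\,p/L}\quad\text{for all }b_c>0.\tag{14}$$

After a linear change of variable, the normalized margins are $z_i^\top u_c(\theta)$. Since $\gamma_p$ is a probability measure, it suffices to prove

$$\mathbb E\log\int\prod_if(z_i^\top u_c)\,d\gamma_p\ge-n\beta\,\mathcal P_\beta(\varphi)-o(n).\tag{15}$$

### 2. Trading samples for equations

For small $\sigma,\tau>0$, let $\psi_0(x)=\sigma^{-1}e^{-x^2/2\sigma^2}$ and $\psi=\psi_0+\tau$. The factor $\psi(z_i^\top u_c)$ is a soft version of the equation $z_i^\top B_c\theta=0$.

For $\psi_0$, the recursion (2) consists of Gaussian integrals. Let $q'$ be the path with $q_l'=q_l/(1+\sigma^2)$ for $l\le k$. Then

$$G_{\psi_0}(q)=-S(q')-\tfrac12\log(1+\sigma^2).$$

Two applications of Jensen's inequality give

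$$G_\psi(q)-G_{\psi_0}(q)\le\omega:=\mathbb E\log\big(1+\tau\sigma e^{\xi^2/2\sigma^2}\big),$$

and $\omega\to0$ as $\tau\to0$ for fixed $\sigma$. Gaussian interpolation gives $|G_f(q)-G_f(q')|\le\|U'\|_\infty^2\sigma^2$. Hence, for every path,

$$G_f(q)-\alpha^{-1}G_\psi(q)\ge J:=-\beta\,\mathcal P_\beta(\varphi)-\|U'\|_\infty^2\sigma^2-\omega.\tag{16}$$

Let $\chi_i$ be independent Bernoulli variables of mean $1/\alpha$. For $0\le j\le n$, set

$$F_j=\mathbb E\log\int e^{\Xi}\prod_{i\le j}f(z_i^\top u_c)\prod_{i>j}\psi(z_i^\top u_c)^{\chi_i}\,d\gamma_p .$$

Here $\Xi=s\sum_c\sum_{d=1}^n2^{-d}\lambda_{c,d}\,g_{c,d}$, where the $g_{c,d}$ are independent Gaussian fields with covariances $(Q_c^{12})^d$. The $\lambda_{c,d}$ are independent and uniform on $[1,2]$. As before, $\Xi$ changes $F_j$ by $o(n)$.

Let $\langle\cdot\rangle_j$ be the Gibbs measure with the $j$th factor omitted, and let $c$ be the group of $j$. Then

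$$F_j-F_{j-1}=\mathbb E\log\langle f(z_j^\top u_c)\rangle_j-\alpha^{-1}\,\mathbb E\log\langle\psi(z_j^\top u_c)\rangle_j.\tag{17}$$

Given $\lambda$, the log-partition function of $\langle\cdot\rangle_j$ has variance $O(n)$, by the Efron–Stein and Poincaré inequalities. Its mean has derivative $O(s^2)$ in each $\lambda_{c,d}$. On average over $\lambda$, its second derivative is therefore $O(s^2)$ and its second differences are $O(s^2\varepsilon^2)$. By (4), each error in (GG) for $Q_c$ tends to zero in probability over $\lambda$, uniformly in $j$.

Both $f$ and $\psi$ are continuous, bounded and bounded away from zero. Approximating the logarithm by polynomials shows that, for fixed $\lambda$, the right side of (17) is a bounded, weakly continuous functional of the off-diagonal law of $Q_c$. On the array of a path, this functional equals $G_f(q)-\alpha^{-1}G_\psi(q)$.

By Fact 2, compactness and (16), we get $F_j-F_{j-1}\ge J-o(1)$ uniformly in $j$. Thus

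$$F_n\ge F_0+nJ-o(n).\tag{18}$$

### 3. The system of equations

We show that $F_0\ge-p\sigma^2-o(n)$. At a cost $o(n)$, remove $\Xi$ and assume that each group has exactly $N=\lfloor p/L\rfloor$ factors $\psi$. This changes $O(\sqrt{nL})+o(n)$ factors in expectation.

Let $T'=\{\max_c|r_c^2-1|\le n^{-1/8}\}$. By (14), $r_c^2$ has mean one under $\gamma_p$. Its variance is at most $2L/p$, since $B_c^\top B_c\preceq LI$. Chebyshev's inequality gives $\gamma_p(T')\to1$.

Let $Z$ be the integral over $T'$ with $\psi_0$ in place of $\psi$. With $\varrho_c=Q_c^{12}/(1+\sigma^2)$,

$$\mathbb EZ=\frac{\gamma_p(T')}{(1+\sigma^2)^{NL/2}},\qquad \mathbb EZ^2\le\frac1{(1+\sigma^2)^{NL}}\iint_{T'\times T'}\prod_c(1-\varrho_c^2)^{-p/2L}\,d\gamma_p\,d\gamma_p.$$

Divide $T'\times T'$ into $e^{o(n)}$ cells by rounding each $\varrho_c$ to a multiple $\bar\varrho_c$ of $n^{-1/8}$. Put $\theta_\pm=(\theta^1\pm\theta^2)/\sqrt2$. On a cell we have $|B_c\theta_\pm|^2/p=1\pm Q_c^{12}+o(1)$, so

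$$\sum_\pm\operatorname{avg}_c\frac{|B_c\theta_\pm|^2}{1\pm\bar\varrho_c}=2p\operatorname{avg}_c\frac{1-Q_c^{12}\bar\varrho_c}{1-\bar\varrho_c^2}+o(p)\le2p+o(p).$$

The cell thus lies in an ellipsoid of $\mathbb R^{2p}$. By (14), its volume is at most

$$e^{o(n)}(2\pi e)^p\prod_c(1-\bar\varrho_c^2)^{p/2L}.$$

The Gaussian density on $T'\times T'$ is at most $e^{o(n)}(2\pi e)^{-p}$. Each cell therefore contributes at most $e^{o(n)}$ to the double integral, and $\mathbb EZ^2\le e^{o(n)}(\mathbb EZ)^2$.

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-o(n)}$. The partition function with $\psi$ is at least $Z$, and its logarithm has bounded differences in the $z_i$. McDiarmid's inequality now gives $F_0\ge\log\mathbb EZ-o(n)\ge-p\sigma^2-o(n)$.

Insert this in (18), and let $n\to\infty$, then $\tau\to0$, then $\sigma\to0$. This proves (15). ∎

## Appendix D: Remaining proofs

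### 1. Proof of Lemma 1

The difference is nonnegative by (1). For the upper bound we may work with an $n\times p$ standard Gaussian matrix $Z$. An $N\times d$ standard Gaussian matrix with $N\ge d\ge2$ satisfies [19]

$$\mathbb P\big(s_{\min}\le\varepsilon\sqrt N\big)\le\Big(\frac{eN\varepsilon}{N-d+1}\Big)^{N-d+1}.$$

Fix a small $\delta>0$. By a union bound there is $b=b(\delta)>0$ such that the following holds with probability tending to one. We have $\|Z\|_{\rm op}\le3\sqrt n$, and every submatrix of $\lceil p+\delta n\rceil$ or $\lfloor p-\delta n\rfloor$ rows has least singular value at least $b\sqrt n$.

Let $\theta$ be a unit vector. Fewer than $\lceil p+\delta n\rceil$ coordinates of $Z\theta$ have absolute value below $b$. Let $A$ index the $\lfloor p-\delta n\rfloor$ coordinates smallest in absolute value. There is $w$ with $(Zw)_i=5\kappa$ on $A$ and $|w|\le5\kappa/b$. At most $900\kappa^2n/b^4$ coordinates of $Zw$ exceed $b/2$ in absolute value.

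For small $\kappa$, consider the indices with $(Z\theta)_i>-\kappa$. All but $2\delta n+2+900\kappa^2n/b^4$ of them satisfy $(Z(\theta+w))_i\ge4\kappa$. Also $0<|\theta+w|\le2$. By (1),

$$\mathcal P_\infty(\varphi^+_\kappa)\le\mathcal P_\infty(\varphi^-_\kappa)+2\delta+900\kappa^2/b^4.$$

Let $\kappa\to0$, then $\delta\to0$. ∎

### 2. Proof of Theorem 2

Let $\hat\pi$ be the empirical measure of $K=\lfloor n^{1/5}\rfloor$ independent draws from $\pi=\pi_n$. Fix a ramp $\varphi$ and $\beta$, and let $f=e^{-\beta\varphi}$. On the shell $\mathcal S=\{1/2\le|\theta|/\sqrt p\le2\}$, define

$$F(\pi)=\frac1n\,\mathbb E\log\int_{\mathcal S}\prod_if(y_i\theta^\top x_i/\sqrt p)\,d\gamma_p.$$

For $\theta^1,\dots,\theta^N\in\mathcal S$ and $x\sim\mathcal N(\mu,\Sigma)$, consider

$$\mathbb E\prod_{l\le N}(1-f)(y\,x^\top\theta^l/\sqrt p).$$

By Gaussian interpolation, this is a Lipschitz function of the numbers $\mu^\top\theta^l/\sqrt p$ and $(\theta^l)^\top\Sigma\theta^{l'}/p$. Take the supremum, over the $\theta^l$, of the absolute difference between its averages under $\pi$ and $\hat\pi$. By symmetrization and vector contraction [20], the expectation of this supremum is at most

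$$\frac{C_N}K\Big(\mathbb E\Big|\sum_{c\le K}\epsilon_c\mu_c\Big|+\mathbb E\Big\|\sum_{c\le K}\epsilon_c\Sigma_c\Big\|_{\rm op}+\sqrt K\Big)\le C_N'\sqrt{\frac{\log p}K}\to0.$$

Here the $\epsilon_c$ are random signs, and we used $\mathbb E\|\sum\epsilon_c\Sigma_c\|_{\rm op}\le M\sqrt{2K\log(2p)}$ [21].

Replace the samples from $\pi$ by samples from $\hat\pi$ one at a time. At each step, expand $\log\langle f\rangle=-\sum_N\langle1-f\rangle^N/N$, a uniformly convergent series. This gives $\mathbb E|F(\pi)-F(\hat\pi)|\to0$.

Let $I_{\mathcal S}(\pi,\varphi)$ be the expected infimum of $n^{-1}\sum_i\varphi(y_i\theta^\top x_i/\sqrt p)$ over $\mathcal S$. Let $I_\circ(\pi,\varphi)$ be the same quantity over the sphere of radius $\sqrt p$. For $\hat\pi$, the expectations include its draw. Apply Lemma 2 with $\eta=1/\beta$, and let $\beta\to\infty$ after $n$. We get

$$I_{\mathcal S}(\pi,\varphi)\le I_\circ(\hat\pi,\varphi)+o(1),\qquad I_{\mathcal S}(\hat\pi,\varphi)\le I_\circ(\pi,\varphi)+o(1).$$

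On $\mathcal S$, the normalizing factors $|\Sigma^{1/2}\theta|/\sqrt p$ lie in $[1/C,C]$ with $C=2\sqrt M$. Propositions 1 and 2, applied to $\hat\pi$, give

$$\mathbb E\widehat{\mathcal E}_n\ge I_\circ(\pi,\varphi^-_\kappa)\ge I_{\mathcal S}(\hat\pi,\varphi^-_\kappa)-o(1)\ge\mathcal P_\infty(\varphi^-_{C\kappa})-o(1),$$

$$\mathbb E\widehat{\mathcal E}_n\le I_{\mathcal S}(\pi,\varphi^+_\kappa)\le I_\circ(\hat\pi,\varphi^+_\kappa)+o(1)\le\mathcal P_\infty(\varphi^+_{C\kappa})+o(1).$$

Let $\kappa\downarrow0$ and use McDiarmid's inequality. ∎

### 3. Proof of Proposition 3

Both mixtures have $K=n^3$ equal weights and covariances $\varepsilon_nI$, with $\varepsilon_n$ extremely small. With probability tending to one the samples come from distinct components, which we order as $c_1<\dots<c_n$.

*First mixture.* Take $\mu_c=(1,c,\dots,c^{p-1})$. These points are in general position, so small enough noise does not change which labelled subsets are separable. A polynomial of degree below $p$ has at most $p-1$ sign changes. The label sequence has $n/2+o(n)$, and deleting one point removes at most two. This gives the first bound.

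*Second mixture.* Take $(\mu_c)_j=s_{cj}R^{cj}$, where $R=4p^2$ and the $s_{cj}$ are independent random signs. This realizes a Lawrence oriented matroid; the walks below are versions of the "travels" of [22].

Let $J:[n]\to[p]$ be nondecreasing and let $\epsilon_1,\dots,\epsilon_p$ be signs. Then some $\theta$ gives each $\mu_{c_i}$ the sign $\epsilon_{J(i)}s_{c_i,J(i)}$. Indeed, take $\theta_j=\epsilon_jR^{-a_j}$ with $a_{j+1}-a_j=c_i-1/2$, where $i$ is the first index with $J(i)>j$. If there is no such index, use $K+1/2$. The term $j=J(i)$ then dominates $\theta^\top\mu_{c_i}$. Small noise preserves these signs.

Extend the array $s$ to all $j\ge1$. We read the samples in order and maintain particles $r=0,\dots,k$. Particle $r$ holds a partial classifier of the above form with at most $r$ errors. Its position is its current column. All particles start in column one with $\epsilon_1=1$, and they are updated simultaneously at each sample:

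- If particle $r$ is in the same column as particle $r-1$, it copies that particle's current classifier and stays, accepting a possible error.
- Otherwise it stays if its current column predicts the label. If not, it advances one column and picks the new sign to fit the label.

Particles following the second rule occupy distinct columns, so they advance on independent fair coin tosses. The time of the $j$th jump of particle $r$ therefore satisfies

$$T(r,j)=\max\{T(r-1,j),T(r,j-1)\}+g_{r,j},$$

with i.i.d. geometric weights of mean two on $\{1,2,\dots\}$. For $k=\lfloor\delta n\rfloor$, the shape theorem for this last-passage model [23] gives

$$\frac{T(k,p)}n\to2\Big(\frac1\alpha+\delta\Big)+2\sqrt{\frac{2\delta}\alpha}\quad\text{in probability}.$$

The limit exceeds one exactly when $\delta>1/2-\sqrt{\alpha-1}/\alpha$. In that case, with probability tending to one, particle $k$ uses at most $p$ columns, so $\widehat{\mathcal E}_n\le\delta$. Averaging over $s$ yields a deterministic choice of signs that satisfies the second bound. ∎
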